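# Symbolic Monotone Operators via Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauster, Luke & Tam proved that the maximal members of their class of symbolically representable monotone operators are exactly the subdifferentials of the proper functions in a class introduced by Bauschke & von Mohrenschildt. We give a short, self-contained proof using only one-variable calculus. It rests on the observation that the subgradient inequality on the real line can fail either to the right or to the left of a point, and that these two kinds of failure form disjoint open subsets of the plane. Maximal monotonicity, existence of subgradients and continuity of derivatives all follow from this, with no separate treatment of the boundary of the domain. Closure of the two classes under inversion and Fenchel conjugation is recovered as a corollary.

**Keywords** monotone operator, subdifferential, symbolic computation, connectedness

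## 1 Introduction

The *subdifferential* turns a convex function into a *monotone operator*. In order to pass between these two objects in a computer algebra system, one needs a class of each which can be described by finitely many pieces, and one needs the two classes to match.

A suitable class $\mathcal F$ of functions on the real line was introduced by Bauschke & von Mohrenschildt [2] and developed by Borwein & Hamilton [3]. Lauster, Luke & Tam [5] defined a companion class $\mathcal T$ of operators and proved that the classes do match [5, Th. 3.1]. Their proof draws on several general theorems:

- Rockafellar's characterization of subdifferentials as maximal cyclically monotone operators [9, 12];
- the equivalence of monotonicity and cyclic monotonicity on $\mathbb R$ [1, Th. 22.18];
- continuity of closed convex functions on locally simplicial subsets of their domains [11, Th. 10.2];
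- differentiability at points with a unique subgradient, and continuity of the gradient [11, §25].

Parts of this machinery have known alternatives. Moreau [8] obtains maximality by minimizing the sum of the function and a quadratic, which requires a lower bound, the existence of a minimizer and an optimality condition. A direct proof in Banach spaces, with further references, is given by Ivanov & Zlateva [4]. These arguments leave the piecewise structure to be established separately. On the real line, Rockafellar [11, §24] instead develops the one-sided derivatives as extended-real-valued functions, establishes their limit relations, and integrates them up to the boundary of the domain.

In this note we replace these tools with one lemma, read off from the definitions: the complement of the graph of $\partial f$ is the union of two disjoint open sets (Lemma 3.1). A segment joining the two sets must meet the graph, which gives maximality and the existence of subgradients. Where $\partial f$ is single-valued, openness of the two sets says precisely that it is continuous (Proposition 3.1). Together with an ordinary Riemann integral (Proposition 3.2), this proves the full correspondence, with the same breakpoints on both sides (Theorem 3.1). The proof uses no cyclic monotonicity, one-sided derivatives, existence theorem for minimizers, sum rule or separation theorem. Section 4 illustrates the lemma.

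The picture of a maximal monotone graph as a curve which crosses every line of slope $-1$ is classical; see Minty [7], Rockafellar [10] and, for a recent account, Louart [6, §1.1]. So is the closedness of the graph of $\partial f$ [11, Th. 24.4]. Our contribution is to split the complement of this graph at the outset and deduce the other properties from the splitting, an argument for which we know no earlier source. We claim no novelty for Proposition 3.2, which combines two devices of Rockafellar: integrating a nondecreasing function [11, Th. 24.2] and taking a supremum of affine functions [9].

## 2 Preliminaries

A function $f\colon\mathbb R\to(-\infty,+\infty]$ is *proper* if $\operatorname{dom}f:=\{x:f(x)<+\infty\}$ is nonempty. We abbreviate lower semi-continuous (equivalently, closed) to *lsc*. For proper $f$, the *subdifferential* is defined by

$$v\in\partial f(x)\iff f(y)\ge f(x)+v(y-x)\quad\text{for all }y\in\mathbb R. \tag{1}$$

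In particular, $\partial f(x)=\emptyset$ when $x\notin\operatorname{dom}f$.

An operator $T\colon\mathbb R\rightrightarrows\mathbb R$ has *graph* $\operatorname{gph}T:=\{(x,v):v\in T(x)\}$ and *domain* $\operatorname{dom}T:=\{x:T(x)\neq\emptyset\}$. It is *monotone* if $(x-y)(u-v)\ge0$ for all $(x,u),(y,v)\in\operatorname{gph}T$. It is *maximal monotone* if, in addition, no point can be added to its graph without destroying monotonicity. Applying (1) twice gives

$$u\le\frac{f(y)-f(x)}{y-x}\le v\qquad\text{whenever }x<y,\ u\in\partial f(x),\ v\in\partial f(y), \tag{2}$$

so $\partial f$ is monotone.

We need three familiar facts from calculus, whose proofs we include. A function is understood to be finite wherever it is called affine or differentiable.

**Fact 2.1.** *Let $f$ be proper, lsc and convex.*

(a) *The restriction of $f$ to $\operatorname{dom}f$ is continuous.*

(b) *If $f$ is differentiable at $x$, then $\partial f(x)=\{f'(x)\}$.*

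(c) *On an open interval where $f$ is differentiable, $f$ is affine if and only if $f'$ is constant, and $f$ is strictly convex if and only if $f'$ is strictly increasing.*

*Proof.* For $x,y\in\operatorname{dom}f$ and $\lambda\in(0,1)$, convexity reads

$$f(x+\lambda(y-x))-f(x)\le\lambda\,(f(y)-f(x)). \tag{3}$$

(a): Letting $\lambda\downarrow0$ shows that $f$ is upper semi-continuous at $x$ from each side on which $\operatorname{dom}f$ has a point $y$. It is lsc by assumption.

(b): Dividing (3) by $\lambda$ and letting $\lambda\downarrow0$ gives $f'(x)\in\partial f(x)$. If $v\in\partial f(x)$, then $x$ minimizes $y\mapsto f(y)-vy$, so $v=f'(x)$.

(c): The first equivalence follows from the mean value theorem. If $f'$ is strictly increasing and $x<z<y$, the same theorem shows that the chord over $[x,z]$ has smaller slope than the chord over $[z,y]$, which is strict convexity. Otherwise $f'$, being nondecreasing by (b) and (2), is constant on an open subinterval, and $f$ is affine there. ∎

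## 3 Operators on the Real Line

We first recall the two classes. A *set of breakpoints* is a finite set $A=\{a_i\}_{i=0}^m$ with

$$-\infty=a_0<a_1<\dots<a_m=+\infty .$$

Its *pieces* are the open intervals $(a_i,a_{i+1})$.

**Definition 3.1 ($\mathcal F$-functions [2, 5]).** The class $\mathcal F(A)$ consists of the lsc, convex functions $f\colon\mathbb R\to(-\infty,+\infty]$ which are continuous on $\operatorname{dom}f$ and which, on each piece of $A$, are

1. affine,
2. strictly convex and differentiable, or
3. identically $+\infty$.

**Definition 3.2 ($\mathcal T$-operators [5]).** The class $\mathcal T(A)$ consists of the operators $T\colon\mathbb R\rightrightarrows\mathbb R$ having a maximal monotone extension which, on each piece of $A$, is

1. single-valued and constant,
2. single-valued, continuous and strictly increasing, or
3. empty-valued.

We write $\mathcal F$ and $\mathcal T$ for the unions of these classes over all sets of breakpoints.

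The following lemma sorts the pairs $(x,v)$ for which (1) fails according to the side of $x$ on which the failure occurs. One should think of $U$ and $L$ as the upper and lower regions cut out by the graph of $\partial f$.

**Lemma 3.1 (The two sides of a subdifferential).** *Let $f$ be proper, lsc and convex, and set*

$$\begin{aligned}
U&:=\{(x,v)\in\mathbb R^2: f(y)<f(x)+v(y-x)\text{ for some }y>x\},\\
L&:=\{(x,v)\in\mathbb R^2: f(y)<f(x)+v(y-x)\text{ for some }y<x\}.
\end{aligned}$$

(a) *The sets $U$ and $L$ are open and disjoint, and $U\cup L=\mathbb R^2\setminus\operatorname{gph}\partial f$. Hence every segment from a point of $U$ to a point of $L$ meets $\operatorname{gph}\partial f$ strictly between its endpoints.*

(b) *Let $a\in\operatorname{dom}f$. If $x<a$, then $(x,v)\in U$ for all sufficiently large $v$. If $x>a$, then $(x,v)\in L$ for all sufficiently negative $v$.*

*Proof.* (a): The inequality $f(y)<f(x)+v(y-x)$ forces $y\ne x$ and $y\in\operatorname{dom}f$. Thus, by (1), the union $U\cup L$ is the complement of the graph.

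For fixed $y$, the right-hand side is an lsc function of $(x,v)$. A point $y$ which works for $(x,v)$ therefore works for all nearby pairs, so $U$ and $L$ are open.

Suppose that the inequality holds both at $y_1<x$ and at $y_2>x$, and write $x=\lambda y_1+(1-\lambda)y_2$ with $\lambda\in(0,1)$. Averaging the two inequalities gives $\lambda f(y_1)+(1-\lambda)f(y_2)<f(x)$, contrary to convexity. So $U$ and $L$ are disjoint. The last claim holds because a segment is connected.

(b): Take $y=a$, noting that $f(a)$ is finite and $f(x)>-\infty$. ∎

**Proposition 3.1 (Structure of subdifferentials).** *Let $f$ be proper, lsc and convex, and let $I$ be an open interval.*

(a) *$\partial f$ is maximal monotone.*

(b) *$\partial f$ is empty-valued on $I$ if and only if $f\equiv+\infty$ on $I$.*

(c) *$\partial f$ is single-valued on $I$ if and only if $f$ is differentiable on $I$. In this case $\partial f=\{f'\}$ on $I$, and $f'$ is continuous there.*

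*Proof.* (a): Let $(x,v)\in U$. By Lemma 3.1(b) there is $(x',v')\in L$ with $x'>x$ and $v'<v$. The segment joining these two points has negative slope, so it meets $\operatorname{gph}\partial f$ at a point $(z,u)$ with $(z-x)(u-v)<0$. If $(x,v)\in L$, the same conclusion follows by choosing $(x',v')\in U$ with $x'<x$ and $v'>v$. Hence no point outside the graph can be added to it.

(b): Suppose that $a\in I\cap\operatorname{dom}f$, and choose $x,x'\in I$ with $x<a<x'$. By Lemma 3.1(b) there are points $(x,v)\in U$ and $(x',v')\in L$. The segment joining them lies in $I\times\mathbb R$ and meets the graph, so $\partial f$ is not empty-valued on $I$. The other implication is immediate from (1).

(c): In view of Fact 2.1(b), it suffices to assume that $\partial f(x)=\{g(x)\}$ for all $x\in I$ and to show that $g$ is continuous and $f'=g$.

Let $x\in I$. If $v\le g(x)$, then

$$f(y)\ge f(x)+g(x)(y-x)\ge f(x)+v(y-x)\qquad\text{for all }y>x,$$

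so $(x,v)\notin U$. Likewise, $(x,v)\notin L$ if $v\ge g(x)$. Since $(x,v)\in U\cup L$ whenever $v\ne g(x)$, we obtain

$$(x,v)\in U\iff g(x)<v,\qquad (x,v)\in L\iff g(x)>v .$$

The sets $\{x\in I:g(x)<v\}$ and $\{x\in I:g(x)>v\}$ are therefore open for every $v$; that is, $g$ is continuous. By (2), the difference quotient of $f$ at distinct points $x,y\in I$ lies between $g(x)$ and $g(y)$. Letting $y\to x$ gives $f'(x)=g(x)$. ∎

Next we construct a function from an operator. We integrate only between points of the domain, so that no improper integral arises.

**Proposition 3.2 (Existence of a potential).** *If $T\colon\mathbb R\rightrightarrows\mathbb R$ is maximal monotone, then $T=\partial f$ for some proper, lsc, convex function $f$.*

*Proof.* By maximality $\operatorname{dom}T$ is nonempty; fix $c\in\operatorname{dom}T$. The function

$$g(s):=\sup\{u:(z,u)\in\operatorname{gph}T,\ z<s\}\in[-\infty,+\infty]$$

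is nondecreasing. For every $(x,v)\in\operatorname{gph}T$, we have $g\le v$ on $(-\infty,x)$ by monotonicity of $T$, and $g\ge v$ on $(x,+\infty)$ by definition. In particular, $g$ is bounded on the open interval between any two points of $\operatorname{dom}T$. Hence the Riemann integral $F(x):=\int_c^xg(s)\,ds$, in which endpoint values are ignored, exists for $x\in\operatorname{dom}T$. The same bounds give

$$F(y)-F(x)-v(y-x)=\int_x^y(g(s)-v)\,ds\ge0 \tag{4}$$

for all $(x,v)\in\operatorname{gph}T$ and $y\in\operatorname{dom}T$. Now define

$$f(y):=\sup_{(x,v)\in\operatorname{gph}T}\{F(x)+v(y-x)\}\qquad(y\in\mathbb R).$$

As the supremum of a nonempty family of affine functions, $f$ is lsc, convex and nowhere $-\infty$. For $y\in\operatorname{dom}T$, we have $f(y)\le F(y)$ by (4), and $f(y)\geq F(y)$ by taking $x=y$. Thus $f$ is proper, and its definition gives $f(y)\ge f(x)+v(y-x)$ for all $(x,v)\in\operatorname{gph}T$ and $y\in\mathbb R$. So $\partial f$ is a monotone extension of $T$, and maximality yields $T=\partial f$. ∎

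We can now prove the correspondence between the two classes.

**Theorem 3.1 (Lauster, Luke & Tam).** *For every proper $f\in\mathcal F$, the operator $\partial f$ is maximal monotone and lies in $\mathcal T$. Conversely, every maximal monotone $T\in\mathcal T$ is the subdifferential of a proper, lsc, convex function, and every such function lies in $\mathcal F$.*

*Proof.* Let $f$ be any proper, lsc, convex function and let $A$ be any set of breakpoints. We claim that

$$f\in\mathcal F(A)\iff\partial f\in\mathcal T(A). \tag{5}$$

By Fact 2.1(a), $f$ is continuous on its domain. By Proposition 3.1(a), $\partial f$ is maximal monotone, and so is its own only maximal monotone extension. It remains to compare, on each piece, the three alternatives for $f$ with those for $\partial f$.

The third alternatives are equivalent by Proposition 3.1(b). Under the first or second alternative of either definition, Proposition 3.1(c) shows that $f$ is differentiable, $\partial f=\{f'\}$ and $f'$ is continuous on the piece. Fact 2.1(c) then matches the first alternative with the first, and the second with the second. This proves (5).

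The first assertion of the theorem follows from Proposition 3.1(a) and (5). For the converse, Proposition 3.2 supplies a function with subdifferential $T$, and (5) applies to every such function. ∎

This completes the proof of the main result. The same tools also recover two closure properties from [5, Props. 3.3(c) and 3.4], by way of a description of $\mathcal T$ which is symmetric in the two coordinates. Let $E(T)$ denote the set of points $x$ at which $T(x)$ has more than one element.

**Proposition 3.3 (A symmetric criterion).** *A maximal monotone operator $T$ belongs to $\mathcal T$ if and only if $E(T)$ and $E(T^{-1})$ are finite.*

*Proof.* Write $T=\partial f$ as in Proposition 3.2. Each set $T^{-1}(v)$ is an interval, possibly empty or a singleton, since it consists of the minimizers of the convex function $y\mapsto f(y)-vy$.

Suppose that $T\in\mathcal T(A)$. Then $E(T)\subseteq A$. If $v\in E(T^{-1})$, then the interval $T^{-1}(v)$ contains two points of some piece, and $T$ must be constant with value $v$ on that piece. There are only finitely many such $v$.

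Conversely, suppose that both sets are finite. Take as breakpoints $\pm\infty$, the points of $E(T)$, the endpoints of $\operatorname{dom}f$, and the endpoints of $T^{-1}(v)$ for $v\in E(T^{-1})$. A piece $I$ either misses $\operatorname{dom}f$, in which case $T$ is empty-valued on $I$, or lies in the interior of $\operatorname{dom}f$. In the latter case, Lemma 3.1 shows that the vertical line through any $x\in I$ meets both $U$ and $L$, and hence meets the graph. So $T$ is single-valued on $I$, and continuous by Proposition 3.1(c). If it is not strictly increasing there, then $I$ meets $T^{-1}(v)$ for some $v\in E(T^{-1})$. As $I$ contains no endpoint of that interval, $I\subseteq T^{-1}(v)$ and $T$ is constant on $I$. ∎

**Corollary 3.1 (Inverses and conjugates).** *If $T\in\mathcal T$, then $T^{-1}\in\mathcal T$. If $f\in\mathcal F$ is proper, then its Fenchel conjugate $f^*(v):=\sup_x\{vx-f(x)\}$ belongs to $\mathcal F$.*

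*Proof.* Inversion preserves extensions, maximal monotonicity and the criterion of Proposition 3.3. This gives the first claim.

The function $f^*$ is lsc, convex and nowhere $-\infty$. For any $(x,v)$ in the nonempty set $\operatorname{gph}\partial f$, (1) gives $f^*(v)=vx-f(x)$, and hence $f^*(w)\ge f^*(v)+x(w-v)$ for all $w$. Thus $f^*$ is proper and $\partial f^*$ extends $(\partial f)^{-1}$. By maximality, $\partial f^*=(\partial f)^{-1}\in\mathcal T$, and Theorem 3.1 gives $f^*\in\mathcal F$. ∎

## 4 Examples and Illustrations

In this section we show how Lemma 3.1 absorbs the boundary cases, and why it needs lower semi-continuity.

### 4.1 Boundary Points of the Domain

**Example 4.1 (A one-point domain).** Let $f(0)=0$ and $f=+\infty$ elsewhere. Then $U$ is the open left half-plane and $L$ is the open right half-plane. The graph of $\partial f$ is the vertical axis between them.

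**Example 4.2 (An infinite slope).** Let $f(x)=-\sqrt x$ for $x\ge0$ and $f(x)=+\infty$ for $x<0$. For every $v$ we have $-\sqrt y<vy$ when $y>0$ is small, so $U$ contains the whole vertical axis. In fact,

$$U=\{x\le0\}\cup\Big\{x>0,\ v>-\tfrac1{2\sqrt x}\Big\},\qquad L=\Big\{x>0,\ v<-\tfrac1{2\sqrt x}\Big\}.$$

Thus $\partial f(0)=\emptyset$ here, whereas $\partial f(0)=\mathbb R$ in Example 4.1. The proofs in Section 3 never have to distinguish these situations.

### 4.2 The Role of Lower Semi-continuity

**Example 4.3 (Failure of openness).** Let $f(x)=+\infty$ for $x<0$, $f(0)=1$, and $f(x)=0$ for $x>0$. This function is proper and convex, but not lsc. We have $(0,-1)\in U$, while $(x,-1)\in L$ for every $x>0$. So $U$ is not open, and the segment from $(0,-1)$ to $(1,-1)$ misses the graph. Maximality fails as well, since $\operatorname{gph}\partial f=(0,+\infty)\times\{0\}$.
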